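# Subset Sums and Deadlocks in Formation Control under Unknown Communication Weights

Claude

*Autonomous unpublished manuscript*

*Abstract*— A formation controller made of consensus terms and barrier functions may come to rest in a wrong shape. This paper asks which target formations avoid this whatever the communication weights are. We consider $N$ double integrators in dimension at least two, constant undirected nonnegative weights, smooth pairwise barriers, and a sensing range of at least about $2N$ target diameters. Let $\delta$ be the least distance between the sums of two different, equally large sets of target points. Let $d$ be the safety distance and $r$ the range of the repulsion. First, if $\delta\ge 3N^4r^2/d$, the target is reached from almost every admissible state, for every connected network. Second, every planar target can be extended by a bounded number of agents, without changing $\delta$, so that some positive weights trap an open set of states for each $d$ between $\delta$ and the target spacing. Third, for a uniformly random target in a square and $r\le 2d$, the critical safety distance is $3^{-N/2}$ up to polynomial factors.

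## I. INTRODUCTION

In formation control, a group of agents uses relative measurements to reach a prescribed shape. Real agents must also avoid each other and keep their links, and the strength of those links is seldom known. Han and Panagou [1] address these tasks together. They model the weights as polynomials in an uncertain parameter, certify connectedness by Linear Matrix Inequalities (LMIs), and add barrier gradients to a consensus law.

Attraction and repulsion can cancel, however, and the group then stops in a *deadlock*. The best one can expect is convergence from almost every initial state [2]. Existing results fall roughly into two groups. In the first, the potential is known and can be tuned. Navigation functions give almost global convergence for formations [3], and for centrally controlled disks under restrictions on the goals [4]. A decentralized result holds under a hypothesis on where encounters occur [5]. In related settings, stable deadlocks of a given distance-based system can be excluded by computation [6], convergence to some equilibrium is known for an attraction–repulsion potential [7], and a controller with internal states achieves almost global planar formation [8]. In the second group, the weights are uncertain, but the dynamics are linear and collisions are ignored [9].

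This leaves open a question raised by the model of [1]: which targets are free of stable deadlocks for *all* weights? Being well separated is not enough, since ten equally spaced agents can be trapped however small they are (Section IV). What matters is the additive structure of the target. To our knowledge, neither this link nor a guarantee uniform in the weights has appeared before. Under the assumptions of Section II, the contributions are:

- An explicit condition on the subset sums of the target gives almost global convergence for every connected nonnegative network. Almost every target satisfies it once the agents are small enough (Section III.A).
- In the plane, a near coincidence of subset sums, together with a bounded number of suitably placed agents, produces a stable deadlock. Hence the condition is sharp in the worst case, up to a factor $O(N^4)$ when $r\le2d$. Also, nonnegativity cannot be replaced by the spectral test of [1] (Section III.B).
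- For random planar targets, the critical safety distance is determined up to polynomial factors (Section III.C).

## II. PRELIMINARIES

Notations: $\|\cdot\|$ is the Euclidean norm and $e_1,\dots,e_n$ is the standard basis. For a family of vectors, $v_{ij}=v_i-v_j$. A sum of pair terms with no stated range runs over all unordered pairs.

### A. Model Formulation

Consider $N\ge2$ agents in $\mathbb R^n$, $n\ge2$, with $\dot x_i=\rho_i$ and $\dot\rho_i=u_i$. The target $\tau=(\tau_1,\dots,\tau_N)$ consists of distinct points and has diameter $D$. The errors are $y_i=x_i-\tau_i$. The safety distance $d$, repulsion range $r$ and sensing range $r_s$ satisfy $0<d<r<r_s$.

Let $\mathcal E^f$ be the set of links to be preserved. The weights $G_{ij}=G_{ji}$ are constant in time and vanish outside $\mathcal E^f$. They may depend in any way on an uncertain parameter. We call $G$ a *connected network* if all weights are nonnegative and the positive ones form a connected graph. Its Laplacian $L$ then satisfies
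$$L\ge0,\qquad \lambda_2(L)>0. \tag{1}$$
This is the property that the LMIs of [1] certify.

With $R_{ij}=r_s-\|\tau_{ij}\|$, the admissible configurations are
$$\mathcal X=\{x:\ \|x_{ij}\|>d\text{ for all }i\ne j,\ \ \|y_{ij}\|<R_{ij}\text{ on }\mathcal E^f\}.$$
In $\mathcal X$ there is no collision, and every link of $\mathcal E^f$ is within sensing range. Define
$$Q=\tfrac12\sum G_{ij}\|y_{ij}\|^2,\qquad V=Q+\sum_{\mathcal E^f}\Psi^e_{ij}(\|y_{ij}\|)+\sum\Psi^c_{ij}(\|x_{ij}\|).$$
The distributed controller is
$$u_i=-\nabla_{x_i}V-\sum_jG_{ij}\rho_{ij}. \tag{2}$$

### B. Problem Formulation

*Problem 1:* Find conditions on $\tau$, $d$ and $r$ under which, for every connected network, (2) gives $y_{ij}\to0$ and $\rho_{ij}\to0$ from almost every state in $\mathcal X\times\mathbb R^{nN}$. □

The barriers are nonnegative semialgebraic functions, and we assume throughout:

- Assumption 1: $\Psi^c_{ij}$ is $C^2$ and nonincreasing on $(d,\infty)$, vanishes on $[r,\infty)$, and tends to infinity at $d$.
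- Assumption 2: $\Psi^e_{ij}$ is nondecreasing on $[0,R_{ij})$ and tends to infinity at $R_{ij}$, and $y\mapsto\Psi^e_{ij}(\|y\|)$ is $C^2$.
- Assumption 3: $R_{ij}\ge2ND$, and $s\,(\Psi^e_{ij})''(s)\le3(\Psi^e_{ij})'(s)$ for $0<s\le ND$.

*Remark 1:* When $R_{ij}\ge 2ND$, one may take $\Psi^c_{ij}=\max(r-s,0)^3/(s-d)$ and $\Psi^e_{ij}=s^2/(R_{ij}-s)$. The latter is the barrier of [1] with $\mu_1=\infty$. Compared with [1], the barriers here are unbounded, the repulsion switches off smoothly, the weighted links do not switch, and the sensing range is larger. □

*Remark 2:* Theorem 3 of [1] is stated without exceptional initial states, but some are unavoidable. Two agents starting at rest on the line through their targets, in reversed order, stay on that line by symmetry. They cannot reach the target without colliding. □

A *relation* is a nonzero vector $\sigma\in\{-1,0,1\}^N$ with $\sum_i\sigma_i=0$. Its *residual* is $\|\sum_i\sigma_i\tau_i\|$. Our central quantity is
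$$\delta(\tau)=\min_{\sigma\text{ a relation}}\Big\|\sum_i\sigma_i\tau_i\Big\|. \tag{3}$$
Thus $\delta>0$ is an equal-cardinality form of Erdős's condition of distinct subset sums. It holds outside finitely many proper linear subspaces. Note that $\delta\le\min_{i\ne j}\|\tau_{ij}\|$.

The following lemma combines known arguments from [10] and [11].

*Lemma 1:* Suppose (1) holds. Every solution starting in $\mathcal X\times\mathbb R^{nN}$ stays there for all $t\ge0$, and $W=V+\frac12\|\rho\|^2$ is nonincreasing. Moreover, $\rho_{ij}\to0$, and $x$ converges modulo translations to a critical point of $V$. The initial states for which $\nabla^2V$ has a negative eigenvalue at that point form a null set.

*Proof:* With $\mathbf L=L\otimes I_n$, one has $\dot W=-\rho^T\mathbf L\rho\le0$. The centroid moves at constant velocity and decouples, so assume $\sum_i x_i=\sum_i\rho_i=0$. On this subspace $\mathbf L$ is positive definite and the sublevel sets of $W$ are compact. This gives invariance.

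Let $z=(x,\rho)$ and $E=W+\beta\rho^T\nabla V$. For small $\beta>0$, along the given trajectory,
$$\dot E=-\rho^T\mathbf L\rho+\beta\big(\rho^T\nabla^2V\rho-\|\nabla V\|^2-\rho^T\mathbf L\nabla V\big)\le-c(\|\rho\|+\|\nabla V\|)^2$$
with $c>0$. Hence $-\dot E\ge c'\|\nabla E\|\|\dot z\|$ with $c'>0$, and $E$ decreases to a limit $E_\infty$. If the limit is attained, the solution is stationary. Otherwise, since $E$ is $C^1$ and semialgebraic, the Kurdyka–Łojasiewicz inequality [12] gives a positive increasing $C^1$ function $\chi$ with $\chi'(E-E_\infty)\|\nabla E\|\ge1$ for large $t$. Then $c'\|\dot z\|\le-\frac{d}{dt}\chi(E-E_\infty)$. The trajectory has finite length and converges to an equilibrium.

If $\nabla^2V$ has a negative eigenvalue there, then $s^2I+s\mathbf L+\nabla^2V$ is singular for some $s>0$. So the linearization has a positive eigenvalue. By the center-stable manifold theorem [13, Thm. III.7], the orbits of the time-one map that remain in a small neighborhood lie in a $C^1$ disk of positive codimension. Countably many such neighborhoods cover all these equilibria. The time-one map is a local diffeomorphism, so the iterated preimages of the disks are null. □

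## III. MAIN RESULTS

Think of the weights as springs. A cluster of agents pressed together tends to release itself by rotating. Stiff springs can block this rotation only by closing a loop with the contacts, and such a loop is a relation with small residual. We first make this precise, and then build a deadlock from a loop.

### A. Convergence for All Weights

Call $\{i,j\}$ a *contact* if $\|x_{ij}\|<r$. A critical point of $V$ satisfies
$$\sum_jw_{ij}y_{ij}=\sum_j\nu_{ij}x_{ij}\qquad\text{for all }i, \tag{4}$$
where
$$w_{ij}=G_{ij}+\frac{(\Psi^e_{ij})'(\|y_{ij}\|)}{\|y_{ij}\|}\ge G_{ij},\qquad \nu_{ij}=-\frac{(\Psi^c_{ij})'(\|x_{ij}\|)}{\|x_{ij}\|}\ge0.$$
The first fraction is read as zero if $y_{ij}=0$ or $\{i,j\}\notin\mathcal E^f$. Only contacts have $\nu_{ij}>0$. Let $F=\sum\nu_{ij}\|x_{ij}\|$ be the total contact force.

*Lemma 2:* For a connected network, every critical point satisfies
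$$\sum w_{ij}\|y_{ij}\|\le(N-1)F,\qquad \max\|y_{ij}\|\le(N-1)(D+r).$$

*Proof:* Fix a unit vector $a$, and number the agents so that $a^Ty_1\ge\dots\ge a^Ty_N$. Summing (4) over $i\le k$ gives
$$\sum_{i\le k<j}w_{ij}|a^Ty_{ij}|=\sum_{i\le k<j}\nu_{ij}a^Tx_{ij}\le\sum\nu_{ij}|a^Tx_{ij}|. \tag{5}$$
Every pair crosses at least one of these $N-1$ cuts. Therefore $\sum w_{ij}|a^Ty_{ij}|\le(N-1)\sum\nu_{ij}|a^Tx_{ij}|$. Averaging over $a$ proves the first bound.

If $a^Ty_k>a^Ty_{k+1}$, the left side of (5) is positive by connectedness, so some contact crosses the cut. A contact has $\|y_{ij}\|\le D+r$. Each of the $N-1$ gaps is thus at most $D+r$, which proves the second bound. □

The next proof uses motions tangent to the contacts, as is classical for navigation functions [2]. Here the motion is also chosen to leave every stiff spring unchanged.

*Lemma 3:* Suppose
$$\delta(\tau)\ge3N^4r^2/d. \tag{6}$$
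For every connected network, $\nabla^2V$ has a negative eigenvalue at each critical point that is not a translate of $\tau$.

*Proof:* At such a point $F>0$, by Lemma 2 and connectedness. Put $\eta=\delta/N$. By (6), $r\le\eta\le D/N$, so Lemma 2 gives $\|y_{ij}\|\le ND$.

Call a pair *locked* if $\|y_{ij}\|\le\eta$. Form the multigraph with one edge for each contact and one for each locked pair. We claim that no simple cycle, including one of length two, contains both kinds of edge.

Suppose one does, and orient it. Its contact edges form vertex-disjoint paths. The sum of $\tau_{ij}$ over them therefore telescopes to $\sum_i\sigma_i\tau_i$ for a relation $\sigma$. Since the $y_{ij}$ sum to zero around the cycle,
$$\sum_i\sigma_i\tau_i=\sum_{\text{contact edges}}x_{ij}+\sum_{\text{locked edges}}y_{ij}.$$
The right side has norm less than $N\eta=\delta$, contradicting (3).

Prescribe the increment $x_{ij}$ on contact edges and $0$ on locked edges. By the claim, these increments sum to zero around every cycle. Hence there are $\xi_i\in\mathbb R^n$ with
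$$\xi_{ij}=x_{ij}\text{ on contacts},\qquad \xi_{ij}=0\text{ on locked pairs}.$$
Setting $\xi=0$ at one vertex of each component gives $\|\xi_{ij}\|\le(N-1)r$ for all pairs.

Let $J$ be skew-symmetric and $v_i=J\xi_i$. We bound the terms of $v^T\nabla^2Vv$.

- On a contact, $v_{ij}\perp x_{ij}$, so the collision term equals $-\nu_{ij}\|Jx_{ij}\|^2$. All other collision terms vanish.
- On a locked pair, $v_{ij}=0$, so the attractive term vanishes.
- On an unlocked pair, the attractive Hessian has eigenvalues $w_{ij}$ and $G_{ij}+(\Psi^e_{ij})''\le3w_{ij}$, by Assumption 3.

Now sum over $J=e_pe_q^T-e_qe_p^T$, $p<q$, using $\sum_J\|Jb\|^2=(n-1)\|b\|^2$. By Lemma 2, the $w_{ij}$ of the unlocked pairs total at most $(N-1)F/\eta$. Thus
$$\frac1{n-1}\sum_Jv^T\nabla^2Vv\le3\sum_{\text{unlocked}}w_{ij}\|\xi_{ij}\|^2-\sum\nu_{ij}\|x_{ij}\|^2\le\Big(\frac{3N(N-1)^3r^2}{\delta}-d\Big)F<0.$$
So some $J$ gives a negative direction. □

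*Theorem 1:* Under Assumptions 1–3 and (6), the following holds for every connected network. Every solution starting in $\mathcal X\times\mathbb R^{nN}$ avoids collisions and preserves the links of $\mathcal E^f$. From almost every such initial state, $y_{ij}\to0$ and $\rho_{ij}\to0$ for all $i,j$.

*Proof:* Combine Lemmas 1 and 3. □

The exceptional null set may depend on the weights. Condition (6) involves neither the weights nor the graph.

### B. Constructing Stable Deadlocks

From now on, configurations that differ by a translation are identified.

*Definition 1:* The pair $(\tau,d)$ is *trappable* if there is a weight matrix $G^0$, positive on all pairs, with the following property. For all ranges and barriers satisfying Assumptions 1–3 on the complete graph, and all sufficiently large $\kappa$, the closed loop with $G=\kappa G^0$ has a nonempty open set of initial states from which $\max\|y_{ij}\|$ stays bounded away from zero. □

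This property is invariant under similarities. It can be checked on the hard-disk space $\mathcal F=\{x:\|x_{ij}\|\ge d\text{ for all }i\neq j\}$.

*Lemma 4:* Let $G^0$ satisfy (1), and let $Q^0$ be its quadratic energy. Let $\mathcal U$ be a bounded open set such that $\tau\notin\overline{\mathcal U}$ and all $\|y_{ij}\|<2ND$ on $\overline{\mathcal U}$. Suppose $x^*\in\mathcal U\cap\mathcal F$ and $Q^0>Q^0(x^*)$ on $\partial\mathcal U\cap\mathcal F$. Then $G^0$ has the trapping property in Definition 1.

*Proof:* By compactness, $Q^0\ge Q^0(x^*)+2\gamma$ on $\partial\mathcal U\cap\mathcal F$ for some $\gamma>0$. A slight dilation of $x^*$ gives $x'\in\mathcal U\cap\mathcal X$ with $Q^0(x')<Q^0(x^*)+\gamma$. Let $\kappa\gamma$ exceed the sum of the barriers at $x'$. Then $W<\kappa(Q^0(x^*)+2\gamma)$ near $(x',0)$. Since $W$ is nonincreasing and $W\ge\kappa Q^0$, these solutions never reach $\partial\mathcal U$. □

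For the rest of Section III, let $n=2$. Fix
$$q_1=(-1,-1),\qquad q_2=(0,1),\qquad q_3=(1,-1).$$
Define a strip of equilateral triangles by $p_j=d\,(j/2,0)$ for odd $j$ and $p_j=d\,(j/2,\sqrt3/2)$ for even $j$. The next lemma says that one compressed triangle can balance any load.

*Lemma 5:* There are absolute constants $\varepsilon\in(0,1/100]$ and $C_0$ with the following property. Suppose $x_j=p_j$ and $\|y_j-q_j\|\le16\varepsilon$ for $j\le3$, and $\|y_i\|\le16\varepsilon$ for $i>3$. For all $f_i\in\mathbb R^2$ with $\sum_if_i=0$, there are symmetric $g_{ij},\phi_{ij}\ge0$, with $\phi$ supported on the pairs in $\{1,2,3\}$, such that
$$\sum_j\big(g_{ij}y_{ij}-\phi_{ij}x_{ij}/d\big)=f_i,\qquad\sum\phi_{ij}\le C_0\sum_i\|f_i\|. \tag{7}$$

*Proof:* Suppose a linear map is onto and has a kernel vector with positive entries. Then every vector has a nonnegative preimage of proportional norm: apply a right inverse and add a multiple of the kernel vector. Both properties persist, with uniform constants, under small perturbations of the map.

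The $q_j$ span $\mathbb R^2$, and $q_1+2q_2+q_3=0$. So for $i>3$ and small $\varepsilon$, we can write $f_i=\sum_{j\le3}g_{ij}y_{ij}$ with $0\le g_{ij}=O(\|f_i\|)$. This leaves a zero-sum load of size $O(\sum_i\|f_i\|)$ on agents $1,2,3$.

For these three agents, (7) defines a linear map from $(g,\phi)\in\mathbb R^6$ to the four-dimensional space of zero-sum loads. Consider it at $y_j=q_j$, where it does not depend on $d$. The three $\phi$-columns are independent and have zero torque $\sum_j\det(p_j,f_j)$. The $g_{12}$-column has torque $d(1-\sqrt3/2)\ne0$. Hence the map is onto. Its kernel contains
$$g_{12}=g_{13}=g_{23}=1,\qquad\phi_{12}=\phi_{23}=4/\sqrt3,\qquad\phi_{13}=3-2/\sqrt3.$$
The first paragraph now applies. □

Fix an integer $\ell\ge\max(4,16C_0)$. Call $\tau$ *framed* if, after relabeling, $\|\tau_j+q_j\|\le\varepsilon$ for $j=1,2,3$. These three agents are the *anchors*. Call agent $i$ *central* if $\|\tau_i\|\le\varepsilon$. A *subrelation* of $\sigma$ is a relation obtained by setting at least one nonzero entry of $\sigma$ to zero. Put $d_0=\varepsilon/(2\ell\sqrt N)$.

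*Theorem 2:* Let $\tau$ be a framed planar target and $d\le d_0$. Suppose there is a relation $\sigma$ such that:

1) its support omits the anchors and at least $2\ell$ central agents;
2) its residual is at most $2\ell d$, and every subrelation has residual greater than $2\ell d$;
3) its support splits into pairs $(a_k,b_k)$, $k=1,\dots,m$, with $\sigma_{a_k}=-1$, $\sigma_{b_k}=1$ and $\|\tau_{b_k}-\tau_{a_k}\|\le2\varepsilon$, where $a_1$ and $b_1$ are central.

Then $(\tau,d)$ is trappable.

*Proof:* We attach a rigid lever to the compressed triangle, and let the relation hold the lever in place. The stability calculation is of the kind used for prestressed tensegrities [14].

*Step 1: Ordering the pairs.* Let $\gamma_k=\tau_{b_k}-\tau_{a_k}$ and $z=\sum_k\gamma_k$, so that $\|z\|\le2\ell d\le\varepsilon$. The Steinitz lemma [15] states that planar vectors of norm at most $b$ with zero sum can be ordered so that all partial sums have norm at most $2b$. Apply it to $\gamma_1-z,\gamma_2,\dots,\gamma_m$ with $b=3\varepsilon$. Then shift the order cyclically so that pair 1 comes first, which at most doubles the bound. We may thus assume
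$$\|\gamma_1+\dots+\gamma_k\|\le13\varepsilon\quad\text{for all }k. \tag{8}$$

*Step 2: The configuration.* Place the anchors at $p_1,p_2,p_3$, agent $a_1$ at $p_4$, and agent $b_1$ at $p_{2\ell+4}$. Fill $p_5,\dots,p_{2\ell+3}$ with central agents outside the support. This strip has diameter at most $(\ell+2)d$ and lies within $\varepsilon$ of the origin. Also, $x_{b_1}-x_{a_1}=\ell de_1$.

For $k=2,\dots,m$, place $a_k$ and $b_k$ by the rules
$$y_{a_k}=y_{b_{k-1}},\qquad x_{b_k}=x_{a_k}+(-1)^kde_2.$$
Both agents lie in $x_{b_1}+S_k+\{0,de_2\}$, where $S_k=\sum_{j<k}(\tau_{a_{j+1}}-\tau_{b_j})$ and $S_1=0$.

For $k\ne k'$, $\|S_k-S_{k'}\|$ is the residual of a subrelation, and so exceeds $2\ell d$. Hence these pairs are at distance at least $(2\ell-1)d$ from each other, and at least $(\ell-3)d\ge d$ from the strip.

Place each remaining agent within $\varepsilon$ of its target, at distance more than $d$ from those already placed. This is possible because $N\pi d^2<\pi\varepsilon^2$. We obtain a configuration $x^*\in\mathcal F$. In it,
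$$y_{b_k}-y_{a_1}=\sum_{j\le k}(x_{b_j}-x_{a_j})-\sum_{j\le k}\gamma_j,$$
and the first sum has norm at most $(\ell+1)d\le\varepsilon$. By (8), $\|y_{b_k}\|\le16\varepsilon$, so Lemma 5 applies. For $k=m$ we also get $\|y_{b_m}-y_{a_1}\|\le(3\ell+1)d$.

*Step 3: The weights.* Let $\mathcal C$ consist of the pairs at distance $d$ in the strip and the pairs $\{a_k,b_k\}$ with $k\ge2$. Let $H$ give weight $m$ to $\{b_k,a_{k+1}\}$ for $k<m$, weight $1$ to $\{b_m,a_1\}$, and weight $0$ elsewhere. For $\mu>0$, define the zero-sum load
$$f_i=-\sum_j(\mu+H_{ij})y_{ij}+\frac\mu2\sum_{j:\{i,j\}\in\mathcal C}x_{ij}.$$
Among the $H$-springs, only $\{b_m,a_1\}$ can have $y_{ij}\ne0$. So $\sum_i\|f_i\|\le8\ell d$ for small $\mu$. Take $g,\phi$ from Lemma 5, and set
$$G^0_{ij}=\mu+H_{ij}+g_{ij},\qquad\nu_{ij}=\tfrac\mu2\mathbf 1_{\{i,j\}\in\mathcal C}+\phi_{ij}/d.$$
Then $\sum_jG^0_{ij}y_{ij}=\sum_j\nu_{ij}x_{ij}$. These are the Karush–Kuhn–Tucker equations for minimizing $Q^0$ subject to $\frac12(\|x_{ij}\|^2-d^2)\ge0$ on $\mathcal C$. All multipliers are positive.

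*Step 4: Stability.* By the second-order sufficient condition [16, Thm. 12.6], $x^*$ is a strict local minimizer if $\sum(G^0_{ij}-\nu_{ij})\|v_{ij}\|^2>0$ for every $v$, other than a translation, with $x_{ij}^Tv_{ij}=0$ on $\mathcal C$. This form is at least
$$\frac\mu2\sum\|v_{ij}\|^2+\sum H_{ij}\|v_{ij}\|^2-\sum\frac{\phi_{ij}}d\|v_{ij}\|^2. \tag{9}$$

Each strip agent after the second touches its two predecessors in independent directions. So $v$ moves the strip rigidly, with some angular velocity $\omega$. The last sum in (9) is then $\omega^2d\sum\phi_{ij}\le8C_0\ell\omega^2d^2$.

Next, $e_2^T(v_{b_1}-v_{a_1})=\omega\ell d$, while $e_2^T(v_{b_k}-v_{a_k})=0$ for $k\ge2$. With $a_{m+1}=a_1$, summing around the loop gives $\sum_ke_2^T(v_{b_k}-v_{a_{k+1}})=\omega\ell d$. The reciprocals of the nonzero $H$-weights sum to at most $2$. By Cauchy–Schwarz,
$$\sum H_{ij}\|v_{ij}\|^2\ge\tfrac12\ell^2\omega^2d^2\ge8C_0\ell\omega^2d^2.$$
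Thus (9) is positive.

Finally, $0<\max\|y_{ij}\|<3<2ND$ at $x^*$. Lemma 4 applies to a small ball around $x^*$. □

*Corollary 1:* In the plane, the following statements hold.

1) Let $\tau$ be framed, and let $\tau'$ consist of at least two central agents that remain after $2\ell$ others are set aside. If $\delta(\tau')\le d\le d_0$, then $(\tau,d)$ is trappable.
2) Every target $\tau'$ extends by $2\ell+3$ agents to a target $\tau$ with $\delta(\tau)=\delta(\tau')$, such that $(\tau,d)$ is trappable for every $d>0$ with $\delta(\tau)\le d\le\min_{i\ne j}\|\tau_{ij}\|$.

*Proof:* 1) Among the relations of $\tau'$ with residual at most $2\ell d$, take one of smallest support. Pair its opposite signs arbitrarily and apply Theorem 2.

2) Add $2\ell$ points in turn, each with norm greater than $\delta(\tau')$ plus the sum of all earlier norms. Then add the points $-Rq_j$, $j=1,2,3$. No nontrivial $\{-1,0,1\}$-combination of the $q_j$ vanishes. So for large $R$, every relation using a new point has residual greater than $\delta(\tau')$. Enlarge $R$ so that, after scaling by $1/R$, all other agents are central and the spacing is at most $d_0$. Now apply 1). □

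For the extended target and $r\le2d$, Theorem 1 applies when $d\le\delta/(12N^4)$, while trapping occurs from $d=\delta$ up to the spacing. Hence no condition in terms of $\delta$ and $N$ alone can improve (6) by more than a factor $O(N^4)$.

The test (1) also admits negative weights. With these, no relation is needed for a deadlock.

*Proposition 1:* Let $\tau$ be a framed planar target with a central agent, and let $d\le d_0$. Then some signed weight matrix satisfying (1) has the trapping property in Definition 1.

*Proof:* Let agent 4 be central. Place agents $1,\dots,4$ at $p_1,\dots,p_4$, and the others near their targets as in Step 2. Let $\mathcal C$ be the five touching pairs. Write $y_4=\sum_{j\le3}\alpha_jy_j$ as a convex combination. Put $c=(-\alpha_1,-\alpha_2,-\alpha_3,1,0,\dots,0)$ and $H_{ij}=-c_ic_j$. Then
$$\sum_jH_{ij}y_{ij}=0,\qquad\sum H_{ij}\|v_{ij}\|^2=\Big\|\sum_ic_iv_i\Big\|^2.$$
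Repeat Step 3 with this $H$. The resulting $G^0$ satisfies (1), and $\phi=O(\mu)$. In (9), the middle term is $\omega^2\|p_4-\sum_j\alpha_jp_j\|^2$, and $p_4$ lies outside the triangle $p_1p_2p_3$. The last term is $O(\mu)\omega^2$. So (9) is positive for small $\mu$, and Lemma 4 applies. □

### C. The Threshold for Random Targets

*Theorem 3:* Let $\tau_1,\dots,\tau_N$ be independent and uniform in $[-1,1]^2$, and let $d=d(N)$. There is an absolute constant $C$ such that, with probability tending to one as $N\to\infty$:

1) if $d\le N^{-5}3^{-N/2}$ and $r\le2d$, the conclusion of Theorem 1 holds for all connected networks;
2) if $N^C3^{-N/2}\le d\le N^{-2}$, then $(\tau,d)$ is trappable.

*Proof:* 1) There are fewer than $3^N$ relations, and each has residual at most $s$ with probability at most $\pi s^2/4$. Taking $s=12N^4d$ shows that (6) fails with probability $O(N^{-2})$.

2) We verify the hypotheses of Theorem 2 by a second-moment argument of the kind used for number partitioning [17].

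*Setup.* Divide the square into a fixed number $M$ of square cells of side $h$ and diameter at most $\varepsilon$. Fix a cell whose closure contains the origin, and call it the central cell. Take $C=M/2+2$.

With probability tending to one, the first $\lceil\ln N\rceil$ agents include three anchors and $2\ell$ central agents. Let $k$ be the least positive integer with $3^kd^2\ge k^{M+2}$. Then, for large $N$,
$$k\to\infty,\qquad k\le N-\lceil\ln N\rceil,\qquad k^{M+2}\le3^kd^2\le3k^{M+2}. \tag{10}$$

We look for the relation among the next $k$ agents. Condition on their cells. With probability tending to one, at least $k/(2M)$ of them lie in the central cell. Each $\tau_i$ is the center of its cell plus $hU_i$, where the $U_i$ are independent and uniform in $[-\frac12,\frac12]^2$.

Let $\mathcal S$ be the set of $\sigma\in\{-1,0,1\}^k$ that sum to zero in every cell, are not identically zero on the central cell, and have support size within $k^{2/3}$ of $2k/3$. For a uniformly random $\sigma$, zero is a most likely value of each cell sum. The other two requirements fail with probability $e^{-\Omega(k^{1/3})}$. Hence, for large $k$,
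$$|\mathcal S|\ge\tfrac12\,3^k(2k+1)^{-M}. \tag{11}$$
For $\sigma\in\mathcal S$, the cell centers cancel, so $\sum_i\sigma_i\tau_i=h\sum_i\sigma_iU_i$. Let $A_\sigma$ be the event that this vector lies in $[-d,d]^2$. Let $X$ count the events that occur.

*Probabilities.* Call $(\sigma,\sigma')$ *typical* if each of the nine values of $(\sigma_i,\sigma_i')$ occurs within $k^{2/3}$ of $k/9$ times. The first coordinates of $k^{-1/2}\sum_i\sigma_iU_i$ and $k^{-1/2}\sum_i\sigma'_iU_i$ have joint characteristic function
$$\prod_i\operatorname{sinc}\frac{\sigma_is+\sigma_i's'}{2\sqrt k},\qquad\operatorname{sinc}u=\frac{\sin u}{u}.$$
Along any sequence of typical pairs, this converges to $e^{-(s^2+s'^2)/36}$.

To dominate it, keep only the factors with $(\sigma_i,\sigma_i')=(1,0)$ or $(0,1)$, and use $\operatorname{sinc}^2u\le(1+u^2/3)^{-1}$. For large $k$, this gives the integrable bound $(1+s^2/240)^{-1}(1+s'^2/240)^{-1}$. By Fourier inversion, the joint density converges uniformly to that of two independent centered normal variables of variance $1/18$.

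The second coordinates form an independent copy, and the same argument applies to a single $\sigma\in\mathcal S$. With $P=36d^2/(\pi h^2k)$, we obtain, uniformly,
$$\Pr(A_\sigma)=(1+o(1))P,\qquad\Pr(A_\sigma\cap A_{\sigma'})=(1+o(1))P^2\ \text{ for typical pairs}.$$

Any pair with $\sigma'\ne\pm\sigma$ has a nonzero integer $2\times2$ minor. Conditioning on the other $k-2$ variables gives $\Pr(A_\sigma\cap A_{\sigma'})\le(2d/h)^4=O(k^2P^2)$. By Hoeffding's inequality, at most $18e^{-2k^{1/3}}9^k$ pairs are not typical.

*Conclusion.* By (10) and (11),
$$\mathbb EX=\Omega(k),\qquad\mathbb EX^2\le2\,\mathbb EX+(1+o(1))(\mathbb EX)^2.$$
So $X>0$ with probability tending to one. The resulting relation has residual at most $2d$. Pairing opposite signs within cells gives hypothesis 3) of Theorem 2.

It remains to exclude a subrelation with residual at most $2\ell d$. Such a subrelation and its complement would be two relations with disjoint supports, each of residual at most $(2\ell+2)d$. There are at most $5^k$ pairs of disjoint relations, and the two sums in a pair are independent. By (10), the probability of this event is $O(5^kd^4)=O\big((5/9)^kk^{2M+4}\big)\to0$. Theorem 2 now applies. □

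## IV. EXAMPLES

### A. Example 1: A 10-Agent Platoon

Let $\tau_i=ie_1\in\mathbb R^2$ for $i=1,\dots,10$. We show that $(\tau,d)$ is trappable for every $0<d<1$. The trap adapts the twisted states of oscillator rings [18].

Give weight one to the pairs $\{i,i+2\}$ modulo 10. Put $\zeta_k=x_{2k}-x_{2k-1}$ and $s_k=y_{2k}+y_{2k-1}$, with $k$ modulo 5. Then
$$Q=\tfrac14\sum_k\big(\|\zeta_k-\zeta_{k+1}\|^2+\|s_k-s_{k+1}\|^2\big).$$
Let $\Gamma$ be the circle of configurations in which all $s_k$ are equal and, for some $\varphi$, each $\zeta_k$ has length $d$ and angle $\varphi+2\pi k/5$. The midpoints of the five pairs are at least 2 apart, so $\Gamma\subset\mathcal F$.

Near $\Gamma$, the angles $\alpha_k$ from $\zeta_k$ to $\zeta_{k+1}$ lie in $(0,\pi/2)$ and sum to $2\pi$. In $\mathcal F$,
$$\|\zeta_k-\zeta_{k+1}\|^2\ge2d^2(1-\cos\alpha_k),$$
with equality only if both lengths are $d$. Since $1-\cos\alpha$ is strictly convex on $(0,\pi/2)$, $Q$ is larger at all nearby points of $\mathcal F\setminus\Gamma$ than on $\Gamma$.

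Let $\mathcal U$ be a thin neighborhood of $\Gamma$. The strict inequality on the compact set $\partial\mathcal U\cap\mathcal F$ survives adding a small positive weight to every pair. Lemma 4 then gives the claim.

### B. Example 2: A Binary Target

Take $N$ of the points $2^je_p\in\mathbb R^n$, with $1\le p\le n$ and $0\le j<\lceil N/n\rceil$. Uniqueness of binary expansions gives $\delta\ge1$. For $r\le2d$, Theorem 1 thus yields targets of diameter $O(N^42^{N/n})\,d$ that work for every connected network.

This rate is optimal among framed planar targets in which all agents other than the anchors are central. To attain it, take $N-3$ binary points and add the anchors $-Rq_j$, with $R$ a large constant multiple of $2^{N/2}$. After scaling, $\delta=\Omega(2^{-N/2})$.

Conversely, in any such target choose $k=N-3-2\ell$ central agents. Their subsets of size $\lfloor k/2\rfloor$ give at least $2^k/(k+1)$ sums in a disk of radius $k$. Two of these sums differ by $O(N^{3/2}2^{-N/2})$. By Corollary 1, the target is trappable for all $d$ from that order up to $d_0$.

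## V. CONCLUSION AND DISCUSSION

This paper relates robustness against unknown nonnegative weights to the subset sums of the target. If sums of equally many target points are well separated, the barrier controller converges almost globally on every connected network. In the plane, a near coincidence inside a frame creates a stable deadlock. The two bounds agree up to polynomial factors for random planar targets.

Several questions remain open. The general converse is proved only in the plane and uses a frame, so $\delta$ is not shown to determine the threshold of every target. The trapping weights depend on the target and are very uneven, and a narrower uncertainty set may tolerate much larger agents. Shorter sensing ranges and switching weights are not covered.
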